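# The Limits of Interpolation for Robust Learning: A Tight Worst-Case Barrier for Augmentation on Wasserstein Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic data augmentation interpolates two class distributions at a time, as a substitute for the Wasserstein barycenter of all $K$ classes. We determine the worst-case cost of this substitution. A scheme may start from the classes, take exact barycenters of $L$ distributions at a time, average any number of optimal transport maps, form mixtures, and reuse its outputs without limit.

(1) For all $2\le L<K$, no such scheme can guarantee an approximation factor below $2-L/K$ for the barycenter objective, in a dimension depending on $K$ and $L$. As $L/K\to0$, this matches the factor $2$ obtained by returning the best input class.

(2) For equally likely classes and a mean-square $\ell_2$ budget, an adversary confined to the augmented data needs exactly $\sqrt2$ times the budget of an unrestricted one, in the worst case over $K$ and the dimension. This holds for every fixed $L$, and it equals the factor without augmentation. An adversary that may use all Mixup pairs needs at most $\sqrt{3/2}$.

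(3) For every $L$, there is a binary problem in which one model has arbitrarily small loss on all iterated $L$-wise barycenters of the subpopulations, yet no model beats a constant predictor on the worst-case barycenter.

## 1 Introduction

Accurate classifiers can fail under small perturbations of their inputs. A common defense is to train on synthetic samples that stand in for the worst case. Mixup (Zhang et al., 2018) takes these samples from segments between arbitrary training points. Zhu et al. (2023) take them from Wasserstein geodesics between class distributions, so that optimal transport (OT) decides which points are mixed.

Their framework begins with a minimax problem over barycenters of all $K$ classes. Because multi-marginal OT is expensive, they work with pairs of classes and leave the full problem to future work. There is reason to hope that pairs suffice. In Euclidean space, repeated two-point interpolation produces every weighted average. The same is true of distributions on the line. For Gaussians, repeated averaging of pairwise transport maps converges to the barycenter (Álvarez-Esteban et al., 2016). Where pairs fail, one might expect larger groups to close the gap quickly. This raises the question: *how many classes must be interpolated at once to reach the worst case?*

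We show that no fixed number suffices. In the worst case over the dimension and the number of classes, exact interpolation of $L$ distributions at a time gives no better approximation factor than the raw data, however often it is repeated. The cause is the optimality of the couplings. In our construction, every group of $L$ distributions has a shortcut that OT always takes, and these shortcuts cannot be combined to serve many classes.

### 1.1 Related Work

**Barycenters from pairwise transport.** Computing barycenters is NP-hard (Altschuler & Boix-Adserà, 2022). Practical methods include fixed-point iteration (Álvarez-Esteban et al., 2016), gradient descent (Zemel & Panaretos, 2019) and stochastic gradient descent (Backhoff-Veraguas et al., 2022). These methods can have suboptimal stationary points. A factor $2$ is attainable on the union of the input supports (Borgwardt, 2022).

The closest earlier result is due to von Lindheim (2023), who shows that $2$ is essentially sharp for a particular pairwise algorithm. Our bound applies to every sequence of interpolations, with any weights. It allows steps that increase the objective and steps that solve $L$-marginal problems exactly. We know of no earlier quantitative bound for this family of methods.

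**Optimal transport and robustness.** Bhagoji et al. (2019) and Pydi & Jog (2020) express the optimal binary adversarial risk through OT. García Trillos et al. (2023) show that the multiclass problem is a generalized barycenter problem. Dai et al. (2023) and García Trillos et al. (2024) simplify it by limiting how many classes may meet at one point. Our adversary may bring any number of classes together. We limit only the size of each transport problem used to generate the data.

**Sources of the techniques.** Our classes are cosets of a binary code defined by parity constraints on a graph, as in Tseitin (1968). Khot & Naor (2006) used uniform measures on cosets to study transportation metrics. The expression $2-L/K$ also appears as an algorithmic guarantee for multiple sequence alignment (Bafna et al., 1997). The resampling argument in Proposition 3.2(a) is standard. It combines Maurey's method (Pisier, 1981) with the fact that posterior sampling doubles the squared error (Blau & Michaeli, 2018).

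### 1.2 Contributions

We formalize the data that iterated exact interpolation can reach. Our main result, Theorem 4.5, constructs smooth high-dimensional classes for which every reachable point is a poor meeting point for many classes. Together with elementary upper bounds, it gives the exact worst-case factors $2$ and $\sqrt2$ for every fixed $L$ and unbounded $K$. Theorem 4.7 shows that the worst-case barycenter objective can differ almost completely from its iterated $L$-wise relaxation. For pairs, we also give a small example that is stable under perturbation.

## 2 Preliminaries

Let $\mathcal P$ be the set of absolutely continuous, compactly supported probability measures on $\mathbb R^d$. The classes are $P_1,\dots,P_K\in\mathcal P$. The label $Y$ is uniform on $[K]=\{1,\dots,K\}$, and $X\sim P_i$ given $Y=i$. We write $|\cdot|$ for the Euclidean norm and $W$ for the 2-Wasserstein distance.

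**Distributional robustness.** An *attack with budget $\varepsilon$* is a random vector $Z$, jointly distributed with $(X,Y)$, such that $\mathbb E|X-Z|^2\le\varepsilon^2$. For a closed set $A$ containing the class supports, define

$$\mathrm{Acc}_A(\varepsilon)=\inf_{Z}\ \sup_f\ \mathbb P(f(Z)=Y).$$

Here $Z$ ranges over attacks with budget $\varepsilon$ and values in $A$, and $f$ ranges over possibly randomized classifiers. We write $\mathrm{Acc}$ when $A=\mathbb R^d$.

**Optimal transport and barycenters.** We use three known facts about $\mu,\mu_1,\dots,\mu_m\in\mathcal P$ and positive weights $w_r$ summing to one.

- **(F1)** The optimal coupling of $\mu$ and $\mu_1$ is unique and is given by a map $T_{\mu\to\mu_1}$ (Brenier, 1991).
- **(F2)** The functional $\sum_r w_rW^2(\cdot,\mu_r)$ has a unique minimizer, the *barycenter*. It is the law of $\sum_r w_rX^r$ for any coupling $(X^r)$ of the $\mu_r$ that minimizes $\mathbb E\sum_{r<s}w_rw_s|X^r-X^s|^2$. The two minimum values agree (Agueh & Carlier, 2011).
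- **(F3)** The barycenter and the measure $(\sum_r w_rT_{\mu\to\mu_r})_\#\mu$ belong to $\mathcal P$ (Álvarez-Esteban et al., 2016; Kim & Pass, 2017).

For $m=2$, the barycenters trace out the Wasserstein geodesic. Put

$$F(\nu)=\frac1K\sum_{i=1}^K W^2(\nu,P_i),\qquad F^*=\min_\nu F(\nu).$$

Thus $\sqrt{F^*}$ is the least budget that makes all classes identical. We will also use the inequality

$$\sum_{i=1}^m|z-x_i|^2\ \ge\ \frac1m\sum_{i<j}|x_i-x_j|^2, \tag{1}$$

which is an equality when $z$ is the mean of the $x_i$.

## 3 Adversarial robustness by iterated interpolation

### 3.1 Data augmentation: the interpolation hull

**Definition 3.1 (Hull of order $L$).** For $L\ge2$, let $\mathcal H_L$ be the smallest subset of $\mathcal P$ that contains the classes and is closed under the following operations.

- **(I)** Take a barycenter of at most $L$ members, with any weights.
- **(II)** Form $(\sum_j w_jT_{\nu\to\nu_j})_\#\nu$ from any finite number of members $\nu,\nu_1,\nu_2,\dots$ and convex weights $w_j$.
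- **(III)** Form a finite mixture of members.

The *reachable set* $A_L$ is the closure of the union of the supports of all members of $\mathcal H_L$.

The hull $\mathcal H_2$ contains the geodesics of Zhu et al. (2023). It contains the generalized geodesics of Fan & Alvarez-Melis (2023), when these are based at a member and use the Euclidean cost. It also contains every iterate of the three iterative methods in Section 1.1, when they start at a member and use step sizes at most one. Allowing arbitrary distributions on $A_L$ further permits limits and a final selection or reweighting of the augmented samples.

### 3.2 What interpolation guarantees

Let $M_\ell$ be the set of convex combinations of $\ell$ points from the class supports. Then $M_1\subseteq A_L$ is the raw data, and $M_2$ is the set of Mixup samples.

**Proposition 3.2.** *For any classes in $\mathcal P$ and any $L\ge2$:*

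*(a) For all $\varepsilon\ge0$ and $\ell\ge1$,*

$$\mathrm{Acc}_{M_\ell}\big(\sqrt{1+1/\ell}\ \varepsilon\big)\le\mathrm{Acc}(\varepsilon).$$

*In particular, $\mathrm{Acc}_{A_L}(\sqrt2\,\varepsilon)\le\mathrm{Acc}(\varepsilon)$.*

*(b) If $L\le K$, some $\nu\in\mathcal H_L$ satisfies $F(\nu)\le\min\{2,\ 1+8(1-L/K)\}\,F^*$.*

*(c) If $L$ divides $K$, $\varepsilon^2\ge F^*$ and $1\le c\le\sqrt2$, then*

$$\mathrm{Acc}_{A_L}(c\varepsilon)\le\frac{2-c^2}{L}+\frac{c^2-1}{K}.$$

All proofs are in the Appendix. The factors $\sqrt2$ in (a) and $2$ in (b) use no interpolation. We show next that no fixed $L$ improves them.

## 4 Theoretical analysis

**Problem set-up.** Fix $2\le L<K$. Build a bipartite graph with *terminals* $1,\dots,K$ on one side and *hubs* on the other. Each $L$-subset $S\subset[K]$ has a *local hub*, joined to the terminals in $S$. One *global hub* $*$ is joined to all terminals. An edge $(h,i)$ is called local or global according to its hub $h$. The edge set $E$ indexes the coordinates, so

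$$d=|E|=L\binom KL+K.$$

Identify sets of edges with vectors in $\mathbb F_2^E$. Let $G$ be the subspace of edge sets with even degree at every vertex. An element $g\in G$ acts isometrically on $\mathbb R^E$ by changing the signs of the coordinates in $g$. Let $\gamma_i\in\mathbb F_2^E$ be the single edge $(*,i)$.

**Definition 4.1 (Parity model).** Let $0<\tau<1$ and $a>1+2\tau$. For $b\in\mathbb F_2^E$, define

$$x(b)_e=\begin{cases}(-1)^{b_e},& e\text{ local},\\ a\,(-1)^{b_e},& e\text{ global}.\end{cases}$$

The class $P_i$ is the law of $x(\gamma_i+U)+\xi$. Here $U$ is uniform on $G$, and $\xi$ is independent noise with a smooth radial density supported in $\{|\xi|\le\tau\}$.

These classes are $G$-invariant, with smooth densities and disjoint supports. They are supported on the closed $G$-invariant set $\Omega$ of points $x$ such that

- $|x_e|\le1+\tau$ for every local edge $e$;
- $|x_e|\ge a-\tau$ for every global edge $e$;
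- an odd number of global coordinates are negative.

A *sheet* is the part of $\Omega$ with a given pattern of global signs. Every sheet is convex. Put $\theta=(a-\tau)^2-(1+\tau)^2>0$.

### 4.1 Geodesics and barycenters in the parity model

The key fact is that all global disagreements among $L$ points can be rerouted through local hubs at a strict saving. This holds at every point of $\Omega$, which is why it survives iteration.

**Lemma 4.2 (Rerouting).** *Let $x^1,\dots,x^m\in\Omega$ with $m\le L$. Let $N_{rs}$ count the global coordinates in which $x^r$ and $x^s$ have opposite signs. There are $g^1=0,g^2,\dots,g^m\in G$ such that, for all $r,s$,*

$$|g^rx^r-g^sx^s|^2\le|x^r-x^s|^2-4\theta N_{rs}.$$

*Moreover, $g^r=g^s$ whenever $N_{rs}=0$.*

**Proposition 4.3 (Confinement).** *In the parity model, every member of $\mathcal H_L$ is $G$-invariant and supported on $\Omega$. Hence $A_L\subseteq\Omega$.*

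On the other hand, local hubs cannot bring many classes close together. Define

$$D_i(z)=\min_{g\in G}|z-x(\gamma_i+g)|.$$

**Lemma 4.4 (Few classes are near one point).** *For every $z\in\Omega$ and every $I\subseteq[K]$ of size $m\ge1$,*

$$\sum_{i\in I}D_i(z)^2\ \ge\ 4(m-1)\Big(2-\frac Lm\Big).$$

### 4.2 Interpolation misses the worst case

**Theorem 4.5.** *Let $2\le L<K$ and $\delta>0$. Consider the parity model with $a=1+3\tau$ and $\tau$ sufficiently small. Put $\varepsilon=2a\sqrt{1-1/K}$.*

*(a) Every probability measure $\nu$ supported on $A_L$ satisfies*

$$F(\nu)\ \ge\ \Big(2-\frac LK-\delta\Big)F^*.$$

*(b) An attack that moves every sample by exactly $\varepsilon$ reduces every classifier to accuracy $1/K$.*

*(c) A single randomized classifier has accuracy at least $(2-c^2)/(L+2)$ against every attack with values in $A_L$ and budget $c\varepsilon$, for all $1\le c\le\sqrt2$.*

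Let $\Gamma(K,L)$ be the supremum of $\inf_{\nu\in\mathcal H_L}F(\nu)/F^*$ over all dimensions and all $K$ classes in $\mathcal P$ with $F^*>0$.

**Corollary 4.6.** *For $2\le L<K$,*

$$1-\frac LK\ \le\ \Gamma(K,L)-1\ \le\ \min\Big\{1,\ 8\Big(1-\frac LK\Big)\Big\}.$$

*For every fixed $L\ge2$, the smallest $c$ such that $\mathrm{Acc}_{A_L}(c\varepsilon)\le\mathrm{Acc}(\varepsilon)$ holds for all $K$, $d$, $\varepsilon$ and classes in $\mathcal P$ is exactly $\sqrt2$.*

The upper bounds are Proposition 3.2. The lower bounds follow from Theorem 4.5, taking $K>(L+2)/(2-c^2)$ when $1\le c<\sqrt2$.

**Remark:** To guarantee a factor $2-\beta$, a scheme must interpolate at least $\beta K$ distributions in a single step. The whole curve in Theorem 4.5(c) is also nearly optimal. As $K$ grows through multiples of $L$, Proposition 3.2(c) matches it with $L$ in place of $L+2$.

### 4.3 The worst-case barycenter objective

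Zhu et al. (2023) give an interpolated distribution the correspondingly averaged label and minimize the worst loss. We follow this convention. Each subpopulation carries a real label, and operations (I) and (II) average the labels with the weights $w$.

**Theorem 4.7.** *Let $L\ge2$, let $K>L$ be even, and let $0<\delta<1$. In dimension $L\binom KL+K+1$ there are $K$ subpopulations with label $+1$ and $K$ with label $-1$, with smooth densities and disjoint compact supports, such that:*

*(a) One Lipschitz function $f$ satisfies $|f-y|\le\delta$ on the support of every labeled distribution $(\nu,y)$ obtained by iterating (I) and (II).*

*(b) The equally weighted barycenter of the positive subpopulations equals that of the negative subpopulations.*

**Remark:** Under the absolute loss, the minimax value over all these iterated interpolations is at most $\delta$. Over all barycenters of the $2K$ subpopulations it equals $1$, the value of the zero predictor. This follows from (b) and $|t-1|+|t+1|\ge2$. Good performance on every geodesic therefore need not imply that any model performs well on the simplex.

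## 5 Examples and Discussion

**A small and stable example for pairs.** The parity model is large and exactly symmetric. For $L=2$, neither feature is needed for the bound on $\Gamma$. Let $v_1,\dots,v_K\in\mathbb R^K$ be unit vectors with pairwise inner product $\eta\in(0,1)$. Let $P_i^\circ$ be uniform on the $K$ points $\{0\}\cup\{v_j:j\ne i\}$. This "all but one" pattern is familiar from the integrality gap for metric labeling (Kleinberg & Tardos, 2002).

**Proposition 5.1.** *For every $K\ge3$ and $\delta>0$, there are $\eta,\tau>0$ with the following property. If each $P_i\in\mathcal P$ is obtained from $P_i^\circ$ by moving mass a distance at most $\tau$, then $F(\nu)\ge(2-2/K-\delta)F^*$ for every $\nu\in\mathcal H_2$.*

**Comparison with Mixup.** The Mixup set always supports an attack as strong as the unrestricted one, using $\sqrt{3/2}$ times the budget. Exact OT interpolation of any fixed order can require $\sqrt2$. So the pairs that OT discards can be the ones the adversary needs. This comparison concerns where attacks can be placed. It does not show that training on randomly drawn Mixup samples is robust.

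**Scope.** The lower bounds assume exact couplings, convex weights and initialization from the classes. They do not cover entropic or minibatch couplings, extrapolation, or noise added between rounds.

## 6 Conclusion and Future Work

We determined the worst-case price of replacing a multi-class barycenter by repeated exact interpolation of boundedly many distributions. With unbounded dimension and number of classes, the price is a factor $2$ in the barycenter objective and $\sqrt2$ in the attack budget. The raw data already attain both factors.

The exact value of $\Gamma(K,L)$ for finite $K$ remains open, as does the worst ratio in a fixed dimension $d\ge2$. It would also be useful to know whether the randomness of minibatch OT can overcome the barrier efficiently.

# Appendix

## A Theoretical results

### A.1 Proof of Proposition 3.2

**Step 1: part (a).** Let $Z$ be an attack with budget $\varepsilon$. Given $Z$, draw $\ell$ independent samples from the conditional law of $X$, conditionally independently of $(X,Y)$. Their mean $Z'$ lies in $M_\ell$, and

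$$\mathbb E|X-Z'|^2=\Big(1+\frac1\ell\Big)\,\mathbb E\big|X-\mathbb E[X\mid Z]\big|^2\le\Big(1+\frac1\ell\Big)\varepsilon^2.$$

The vector $Z'$ is generated from $Z$ alone, so any classifier on $Z'$ is a randomized classifier on $Z$. The best accuracy therefore does not increase.

**Step 2: part (b).** Let $(X_i)$ be an optimal coupling of the classes in (F2), with equal weights. Then

$$\frac1K\sum_jF(P_j)\le\frac1{K^2}\sum_{i,j}\mathbb E|X_i-X_j|^2=2F^*,$$

so some class attains the factor $2$.

For the other bound, let $\nu^*$ be the barycenter and put $\sigma_i=W(\nu^*,P_i)$. Choose a uniformly random $L$-subset $S$. Let $\nu_S$ be its equally weighted barycenter, and put $s^2=L^{-1}\sum_{i\in S}\sigma_i^2$. Optimality gives $L^{-1}\sum_{i\in S}W^2(\nu_S,P_i)\le s^2$. Averaging the triangle inequality over $S$ then gives $W(\nu_S,\nu^*)\le2s$. For $j\notin S$,

$$W^2(\nu_S,P_j)\le(\sigma_j+2s)^2\le3\sigma_j^2+6s^2.$$

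Hence $\mathbb EF(\nu_S)\le(L/K)F^*+9(1-L/K)F^*$, as required.

**Step 3: part (c).** Split the classes into groups of size $L$, and move each group to its own barycenter. This attack has squared budget at most $F^*$ and leaves accuracy at most $1/L$. Alternatively, move all classes to the class found in Step 2. This has squared budget at most $2F^*$ and leaves accuracy $1/K$.

Use an independent coin to select the second attack with probability $c^2-1$, and the first otherwise. The squared budget is at most $c^2F^*$. The stated accuracy bound holds even if the coin is revealed. ∎

### A.2 Proof of Lemma 4.2

**Step 1: partition the terminals.** For each terminal $i$, define $p_i\in\mathbb F_2^m$ by setting $p_i^r=1$ exactly when $x^r$ and $x^1$ have opposite signs at $(*,i)$. Since $p_i^1=0$, these vectors lie in a space of dimension $m-1$. Every $x^r$ has an odd number of negative global coordinates, so $\sum_ip_i=0$.

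Any $m$ of the $p_i$ are linearly dependent over $\mathbb F_2$, and so contain a nonempty subfamily with sum zero. A minimal nonempty zero-sum set of terminals therefore has size at most $m\le L$. Removing such sets one at a time partitions $[K]$ into sets $B$ with

$$|B|\le L,\qquad\sum_{i\in B}p_i=0.$$

For each $B$, choose an $L$-subset of $[K]$ containing it. Write $S(i)$ for the subset chosen for the part containing $i$.

**Step 2: define the sign changes.** Let $g^r$ consist of the two edges $(*,i)$ and $(S(i),i)$ for every $i$ with $p_i^r=1$. Each terminal has degree $0$ or $2$ in $g^r$. Each part $B$ contributes an even number of edges to its local hub and to the global hub. Thus $g^r\in G$. Clearly $g^1=0$, and $g^r=g^s$ when $N_{rs}=0$.

**Step 3: compare distances.** The squared difference between points $r$ and $s$ changes only in coordinates flipped by exactly one of $g^r,g^s$. In such a coordinate $e$, it changes by $4x^r_ex^s_e$.

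These coordinates are $(*,i)$ and $(S(i),i)$, for the $N_{rs}$ terminals with $p_i^r\ne p_i^s$. At $(*,i)$ the two signs are opposite, so the change is at most $-4(a-\tau)^2$. At $(S(i),i)$ it is at most $4(1+\tau)^2$. Summing proves the lemma. ∎

### A.3 Proof of Proposition 4.3

**Step 1: optimal couplings are optimally aligned.** Let a finite group $G$ act by linear isometries, and let $\mu_1,\dots,\mu_m$ be $G$-invariant. Here $m$ is arbitrary. Let $\mathbf X=(X^r)$ be an optimal coupling for the cost $C(\mathbf x)=\sum_{r<s}w_rw_s|x^r-x^s|^2$. We claim that

$$C(\mathbf X)=\min_{g^1,\dots,g^m\in G}C(g^1X^1,\dots,g^mX^m)\quad\text{almost surely.} \tag{2}$$

Choose minimizers $g^r(\mathbf X)$ measurably, which is possible because $G$ is finite. Let $U$ be uniform on $G$ and independent of $\mathbf X$. For each $r$, the composition $Ug^r(\mathbf X)$ is uniform on $G$ and independent of $\mathbf X$. Thus $Ug^r(\mathbf X)X^r$ has law $\mu_r$.

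These points form a new coupling whose cost is the right side of (2). That cost is pointwise at most $C(\mathbf X)$, so optimality forces equality almost surely.

**Step 2: closure.** Let $\mathcal C$ be the set of $G$-invariant measures in $\mathcal P$ supported on $\Omega$. It contains the classes and is closed under (III).

Consider an optimal coupling of at most $L$ members of $\mathcal C$, with positive weights. If a tuple has some $N_{rs}>0$, Lemma 4.2 strictly lowers its cost. By (2), almost every tuple therefore lies in a single sheet. Sheets are convex, so the barycenter is supported on $\Omega$. It is $G$-invariant by uniqueness and lies in $\mathcal P$ by (F3). This proves closure under (I).

The case of two measures shows that $T_{\nu\to\nu_j}(x)$ lies in the sheet of $x$ for $\nu$-almost every $x$. By (F1), this map also commutes with $G$ almost everywhere. Both properties pass to convex combinations of such maps. Together with (F3), this proves closure under (II). Hence $\mathcal H_L\subseteq\mathcal C$. ∎

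### A.4 Proof of Lemma 4.4

**Step 1: close pairs.** Choose any $b_i\in\gamma_i+G$ for $i\in I$. For $i\ne j$, the edge set $b_i+b_j$ has odd degree at terminals $i,j$ and even degree at all other vertices. Every edge meets exactly one hub, so this set has positive even size.

Call $\{i,j\}$ *close* if the size is two. In that case $b_i+b_j=\{(h,i),(h,j)\}$ for a hub $h$, which we call the hub of the pair.

Consider a simple cycle in the graph of close pairs. The vectors $b_i+b_j$ along the cycle sum to zero. Each terminal on the cycle occurs in exactly two of these vectors, and its two edges must cancel. Therefore all pairs on the cycle have the same hub.

**Step 2: nearest points lie in one sheet.** Now choose $b_i$ with $|z-x(b_i)|=D_i(z)$. Apply Lemma 4.2 to the pair $(z,x(b_i))$. If these points had different global signs, some $x(b_i+g)$ would be closer to $z$. So every $x(b_i)$ lies in the sheet of $z$, and no $b_i+b_j$ contains a global edge.

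In particular, every close pair has a local hub. The squared distance $|x(b_i)-x(b_j)|^2$ is $8$ for close pairs and at least $16$ for all others.

**Step 3: counting.** Decompose the graph of close pairs into its blocks, namely its bridges and its maximal 2-connected subgraphs. Any two edges of a 2-connected graph lie on a common cycle. By Step 1, each block uses a single local hub, so it has at most $L$ vertices.

The block sizes $n_1,n_2,\dots$ satisfy $\sum_t(n_t-1)\le m-1$. The number of close pairs is therefore at most

$$\sum_t\binom{n_t}2\le\frac{L(m-1)}2.$$

By (1),

$$\sum_{i\in I}D_i(z)^2\ge\frac1m\left(16\binom m2-8\cdot\frac{L(m-1)}2\right)=4(m-1)\Big(2-\frac Lm\Big).\qquad∎$$

### A.5 Proof of Theorem 4.5

**Step 1: the unrestricted attack.** Couple the classes by $X_i=x(\gamma_i+U)+\xi$, using the same $U$ and $\xi$ for all $i$. Let $Z=K^{-1}\sum_iX_i$. The point $x(\gamma_i+U)$ differs from $x(U)$ only in coordinate $(*,i)$, by $2a$ in absolute value. Therefore

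$$|X_i-Z|^2=4a^2(1-1/K)=\varepsilon^2.$$

Take $Y$ independent of $(U,\xi)$ and put $X=X_Y$. Then $Z$ is an attack that is independent of $Y$. This proves (b) and shows that $F^*\le\varepsilon^2$.

**Step 2: the barycenter objective.** Every $x\in\operatorname{supp}P_i$ and every $z$ satisfy

$$D_i(z)\le|z-x|+\tau. \tag{3}$$

Let $\nu$ be supported on $A_L$, which lies in $\Omega$ by Proposition 4.3. Using (3), Minkowski's inequality and Lemma 4.4 with $I=[K]$,

$$\sqrt{F(\nu)}+\tau\ \ge\ \Big(\frac1K\sum_i\int D_i^2\,d\nu\Big)^{1/2}\ \ge\ 2\sqrt{(1-1/K)(2-L/K)}.$$

As $\tau\to0$, we have $\varepsilon\to2\sqrt{1-1/K}$. Since $F^*\le\varepsilon^2$, part (a) holds for all sufficiently small $\tau$.

**Step 3: the classifier.** For $z\in\Omega$, define

$$q_i(z)=\frac{\max\{8-D_i(z)^2,\,0\}}{4(L+2)}.$$

Suppose that $m\ge1$ of these numbers are positive. Applying Lemma 4.4 to their indices gives

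$$4(L+2)\sum_iq_i(z)\le8m-4(m-1)\Big(2-\frac Lm\Big)=8+4L\Big(1-\frac1m\Big).$$

Hence $\sum_iq_i(z)\le1$. Let the classifier output $i$ with probability $q_i(z)$, and assign the remaining probability to label $1$.

Take $\tau$ small enough that $\varepsilon+\tau\le2$. Let $Z$ be an attack with values in $A_L$ and budget $c\varepsilon$, where $c\ge1$. By (3),

$$\big(\mathbb E\,D_Y(Z)^2\big)^{1/2}\le c\varepsilon+\tau\le2c.$$

The accuracy is therefore at least

$$\mathbb E\,q_Y(Z)\ \ge\ \frac{8-4c^2}{4(L+2)}=\frac{2-c^2}{L+2}.\qquad∎$$

### A.6 Proof of Theorem 4.7

**Step 1: construction.** Fix $a>1$ with $(a^2-1)\binom K2<1$. Let $\kappa>0$ be small and put $\tau=\delta\kappa$. For $x\in\Omega$, let $\chi(x)$ be the product of the signs of the coordinates $(*,1),\dots,(*,K/2)$.

Add one coordinate $u$. Let $g\in G$ change its sign exactly when $g$ contains an odd number of those $K/2$ edges. This extends the isometric action of $G$. For $y=\pm1$, put

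$$v_y(b)=\big(x(b),\ \kappa y\,\chi(x(b))\big),$$

so that $g\,v_y(b)=v_y(b+g)$.

Let $P_{i,y}$ be the law of $v_y(\gamma_i+U)+\xi$, with label $y$. Here $\xi$ is smooth radial noise of radius $\tau$ in the enlarged space. These measures are $G$-invariant and supported on $\Omega\times[-2\kappa,2\kappa]$. Since $\tau<\kappa$, the noise balls around distinct centers are disjoint when $\kappa$ is small.

**Step 2: part (a).** Under the sign changes of Lemma 4.2, the new coordinate increases a squared distance by at most $16\kappa^2$, and it has no effect when $N_{rs}=0$. For small $\kappa$ we have $16\kappa^2<4\theta$, so the saving remains strict. The argument of Section A.3 then applies. Operations (I) and (II) preserve $G$-invariance and only average points with the same global signs.

Define $f(x,u)=u\chi(x)/\kappa$ on $\Omega\times[-2\kappa,2\kappa]$. This function is bounded and is linear on each sheet, and distinct sheets are a positive distance apart. It is therefore Lipschitz and has a Lipschitz extension to the whole space.

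On the support of $P_{i,y}$ we have $|f-y|\le\tau/\kappa=\delta$. By linearity on sheets, operations (I) and (II) preserve this bound. This proves (a).

**Step 3: the best alignment of all $K$ subpopulations.** For $b_i\in\gamma_i+G$, consider

$$\sum_{i<j}|x(b_i)-x(b_j)|^2.$$

If some pair is not close in the sense of Section A.4, this sum is at least $8\binom K2+8$. If all pairs are close, Step 1 of that section shows that they share one hub. Since $K>L$, this hub is global. Then $b_i=\gamma_i+g$ for a common $g\in G$, and the sum equals

$$8a^2\binom K2<8\binom K2+8.$$

The noise and the new coordinate change each such sum by $O(\kappa)$. So for small $\kappa$, an alignment with a common $g$ is strictly better than every other alignment.

**Step 4: part (b).** Fix $y$ and take an optimal equally weighted coupling of $P_{1,y},\dots,P_{K,y}$. By (2) and Step 3, it has the form

$$X_i=U\,v_y(\gamma_i)+\xi_i$$

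with a common $U\in G$. The marginal constraints and the disjointness of the noise balls imply that $U$ is uniform, and that each $\xi_i$ is independent of $U$ and distributed as $\xi$. The noise has mean zero, so

$$\mathbb E|X_i-X_j|^2=|v_y(\gamma_i)-v_y(\gamma_j)|^2+\mathbb E|\xi_i-\xi_j|^2.$$

Optimality forces all the $\xi_i$ to coincide. The barycenter is thus the law of $U\bar v_y+\xi$, where $\bar v_y=K^{-1}\sum_iv_y(\gamma_i)$.

Exactly half of the signs $\chi(x(\gamma_i))$ are negative. The last coordinate of $\bar v_y$ is therefore zero, and $\bar v_{+1}=\bar v_{-1}$. ∎

### A.7 Proof of Proposition 5.1

**Step 1: an invariant family.** Let $\tau\le\eta/5$. Let $B_0$ and $B_1$ be the closed $\tau$-neighborhoods of $\{0\}$ and of $\operatorname{conv}\{v_1,\dots,v_K\}$. For $p,p'\in B_1$ and $q,q'\in B_0$,

$$\langle p-q,\ p'-q'\rangle\ge\eta-4\tau-4\tau^2>0.$$

Let $\mathcal C$ be the set of probability measures with mass $1/K$ on $B_0$ and the remaining mass on $B_1$. It contains every $P_i$ and every $P_i^\circ$.

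Suppose that an optimal coupling of two members of $\mathcal C$ moved mass between $B_0$ and $B_1$. By mass balance, its support would contain pairs $(p,q')$ and $(q,p')$ as above. The displayed inequality then contradicts the monotonicity of optimal couplings. Since $B_0$ and $B_1$ are convex, it follows that $\mathcal H_2\subseteq\mathcal C$.

**Step 2: costs.** Let $F^\circ$ be the barycenter objective for the $P_i^\circ$. Given $\nu\in\mathcal C$, take $Z\sim\nu$ and couple it optimally to each $X_i\sim P_i^\circ$. With probability $1-1/K$ we have $Z\in B_1$, and then $X_i\in\{v_j:j\ne i\}$ for every $i$.

These $K$ points cannot all be equal. So at least $K-1$ pairs differ, each at squared distance $2(1-\eta)$. By (1),

$$F^\circ(\nu)\ge2(1-\eta)\Big(1-\frac1K\Big)\frac{K-1}{K^2}.$$

For comparison, choose $J$ uniformly from $[K]$, and set $X_J=0$ and $X_i=v_J$ for $i\ne J$. This is a coupling of the $P_i^\circ$. The law of its mean shows that $\min F^\circ\le(K-1)/K^2$.

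Finally, $|\sqrt{F(\nu)}-\sqrt{F^\circ(\nu)}|\le\tau$ for every $\nu$. Choosing first $\eta$ and then $\tau$ sufficiently small completes the proof. ∎
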